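\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Asymptotically i.i.d.\ and unbiased pseudo-observations in the context of interval-censoring with separated visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-observations are meant to be given to any regression or learning algorithm as if they were an uncensored sample. However, they are dependent when computed from all the subjects, and biased when computed from a separate set of subjects. We remove this obstacle for interval-censored data, where only the interval containing the event time is recorded and the distribution of the visits is unknown. We assume that the visits are independent of the event time and the covariates, are separated from each other, and have mildly regular densities covering a time window. The event time has a positive H\"older density on this window and positive mass on both sides of it. A randomised procedure then keeps $(1-o(1))n$ of the $n$ subjects and gives each of them a pseudo-observation of the survival time restricted to the window. The output is within $o(1)$ in total variation of a sample that, given a pilot sample, is i.i.d.\ with exactly unbiased responses. No model links the event time to the covariates, whose dimension is arbitrary. Every guarantee in probability for regression with independent, heteroscedastic, sub-Gaussian errors therefore carries over. The variance of the pseudo-observations attains the semiparametric bound for procedures based on the intervals alone. The main tool is a way of raking a sample without destroying its independence. The reduction also holds for any covariate-free coarsening at random with finitely many outcomes. These results are asymptotic, and the tuning parameters are not optimised for practical use.
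\end{abstract}

\section{Introduction}

The Restricted Mean Survival Time (RMST) measures survival on the time scale, which makes it an attractive target for regression. The method of pseudo-observations~\cite{AKR} fits such models by replacing each censored response with a number obtained from a marginal estimator by the jackknife. These numbers are then regressed on the covariates as though nothing had been censored. For right-censored data and finite-dimensional estimating equations, the method was justified in~\cite{Graw}, \cite{JM} and~\cite{OPP}.

Much of its appeal is that the second step is left to the user, who may for instance train a neural network~\cite{Zhao}. The theory does not go that far. Pseudo-observations share a common marginal estimator, and the resulting dependence is visible at first order: even the usual sandwich variance estimator is inconsistent in general (see~\cite{JM} and~\cite{Overgaard}). Each new algorithm therefore calls for a new analysis. In~\cite{CPB}, conditional independence is restored by computing the marginal estimator on a separate set of subjects, which yields an oracle inequality for the super learner. The price is a conditional bias caused by the estimation error in that set. In~\cite{RSS}, a right-censored sample is transformed into an uncensored one, with a guarantee that concerns a permutation test under its null hypothesis.

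Less is known for interval-censored data. Pseudo-observations have been built from the nonparametric maximum likelihood estimator in~\cite{HAT}, and from parametric or spline estimators in~\cite{Sabathe} and~\cite{Johansen}. An alternative is to impute the response from an estimate of its distribution given the covariates~\cite{BYH}, which requires a first regression of the kind one set out to perform. Our starting point is the work of Bouaziz~\cite{Bouaziz}. There, the jackknife in a parametric model is replaced by a formula involving only the score and the Hessian, so that standard learning algorithms can be applied at a low cost. It is also observed that this formula has the wrong conditional mean in general, and it is conjectured that the discrepancy vanishes as a piecewise-constant hazard model is refined. A correct limiting mean is, however, only a first requirement. To use an arbitrary algorithm with its usual guarantees, one needs the \emph{joint distribution} of the pseudo-observations to be that of an ordinary regression sample.

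We show that this can be achieved. Under the assumptions of Section~\ref{sec:back}, which include covariate-independent and separated visits, we select $(1-o(1))n$ subjects and attach a number $Y$ to each of them. Given a pilot sample, the selected subjects cannot be distinguished, asymptotically and by any test, from i.i.d.\ subjects drawn from the original population and satisfying
\[
Y=\kappa(T)+\text{error},\qquad \E(\text{error}\mid T,Z)=0 .
\]
Here $T$ is the unobserved event time, $Z$ is the covariate, $\kappa(T)$ is the event time restricted to the window of the visits, and the error is sub-Gaussian. This remains true for a test that has access to the event times. To our knowledge, no reduction of this kind was available for interval-censored data.

The difficulty is that a formula fitted on a pilot sample is biased by the sampling error of that pilot. This error is at least of order $n^{-1/2}$, so it can be detected from $n$ subjects. We keep the formula and change the population instead. The remaining subjects are subsampled until their visit process agrees with the one seen in the pilot, in directions that leave the distribution of $(T,Z)$ unchanged at first order. The subsampling is arranged so that the selected subjects remain independent. The idea of forcing moment conditions comes from raking and calibration in surveys (\cite{DS}, \cite{DevS}), where it is applied to weights and the conditions hold in the sample. Here no weights are used, and the conditions are imposed on the distribution from which the selected subjects are drawn. The directions are projections on a nuisance tangent space, as in~\cite{RRZ}.

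Section~\ref{sec:back} introduces the model and the assumptions. The subsampling scheme is presented in Section~\ref{sec:rake}. The pseudo-observations are constructed in Section~\ref{sec:constr} and the main result is stated in Section~\ref{sec:valid}. Section~\ref{sec:comments} explains why subsampling is needed and Section~\ref{sec:finite} treats other observation schemes. All proofs are given in the Appendix.

\section{Backgrounds on pseudo-observations for interval-censored data}\label{sec:back}

Let $T$ be an event time with distribution function $F$. Let $Z$ be a covariate with values in an arbitrary measurable space, which may change with $n$. A subject is examined at a random number $K\geq 1$ of visits $a\leq V_1<\cdots<V_K\leq\tau$, and we set $V_0=-\infty$ and $V_{K+1}=+\infty$. We observe $Z$ and the interval $X=(L,R]$ of the form $(V_i,V_{i+1}]$ that contains $T$. The other visits need not be recorded. The data come from $n$ i.i.d.\ subjects. The response of interest is
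\[
\kappa(T)=\int_a^\tau q(t)\ind(T>t)\,dt
\]
for a known weight $q$. If $q$ is the indicator of $[a,\tau']$ with $\tau'\leq\tau$, then $\kappa(T)=(T\vee a)\wedge\tau'-a$, whose mean is the RMST over the window $[a,\tau']$ (see~\cite{PC}). The part of the RMST that precedes the earliest possible visit is not identifiable.

Define a measure on intervals by $\gamma(\cdot)=\E\sum_{i=0}^K\ind((V_i,V_{i+1}]\in\cdot)$, and fix $c\in(0,1)$ and $\beta\in(0,1/2]$. A function $\psi$ on $[a,\tau]$ or $[a,\tau]^2$ is called \emph{regular} if, after extension by zero, $|\psi|\leq1/c$ and $\|\psi(\cdot+h)-\psi\|_{L^2}\leq|h|^\beta/c$ for all $h$. Every bounded function of bounded variation is regular for $c$ small enough, so jumps are allowed. We take $q$ regular and assume:
\begin{itemize}
\item[(i)] The visits are independent of $(T,Z)$, and $V_{i+1}-V_i\geq c$ for all $i$.
\item[(ii)] On the intervals of the forms $(-\infty,t]$, $(t,t']$ and $(t,+\infty)$, the measure $\gamma$ has regular densities $\gamma_-(t)$, $\gamma_0(t,t')$ and $\gamma_+(t)$. The intensity of the visits, $\nu(t)=\gamma_-(t)+\int\gamma_0(t',t)\,dt'$, is at least $c$ on $[a,\tau]$.
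\item[(iii)] $F(a)\geq c$ and $F(\tau)\leq1-c$. On $[a,\tau]$, $F$ has a density $f$ with $c\leq f\leq1/c$ and $|f(t)-f(t')|\leq|t-t'|^\beta/c$.
\end{itemize}
Separation of the visits is a customary condition (see~\cite{GG} and~\cite{ZML}). Current status data correspond to $K=1$. Nothing is assumed on the distribution of $Z$ given $T$.

For a function $v$ on $[a,\tau]$ we write $\Delta v(X)=v(R)-v(L)$. A distribution function, or a candidate estimator of one, is given the values $0$ at $-\infty$ and $1$ at $+\infty$. Any other function, in particular a difference of two distribution functions, is given the value $0$ at $\pm\infty$. By (i),
\begin{equation}\label{eq:car}
\mathbb P(X\in dx\mid T,Z)=\ind(T\in x)\,\gamma(dx),
\end{equation}
so the distribution of $X$ is $P(dx)=\Delta F(x)\gamma(dx)$. We write $P\psi$ for $\int\psi\,dP$. The parameter $\theta(F)=\E\kappa(T)=\int_a^\tau q(1-F)$, its derivative in a direction $v$, the score and the information are linked by the notations
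\[
\dot\theta(v)=-\int_a^\tau qv,\qquad Av=\frac{\Delta v}{\Delta F},\qquad I(v,y)=P(Av\,Ay).
\]
By Lemma~\ref{lem:det} in the Appendix, there is a unique $w\in L^2[a,\tau]$ such that $I(w,v)=\dot\theta(v)$ for all $v\in L^2[a,\tau]$. This is the information equation studied in~\cite{GG}, and $Aw$ is the efficient influence function of $\theta(F)$. We call
\[
\varphi(X)=\theta(F)+Aw(X)
\]
the \emph{oracle pseudo-observation}. If $\chi(T)$ is centred and square integrable, and $v(t)=\E[\chi(T)\ind(T\leq t)]$, then
\begin{equation}\label{eq:dual}
\E[\chi(T)\mid X]=Av(X),\qquad \E[\chi(T)\kappa(T)]=\dot\theta(v).
\end{equation}
Since $P(Aw)=0$, it follows from~\eqref{eq:car} and~\eqref{eq:dual} that $\E[\varphi(X)\mid T,Z]=\kappa(T)$. The pairs $(Z_i,\varphi(X_i))$ would thus form an ordinary regression sample, but $\varphi$ depends on the unknown $F$ and $\gamma$.

\section{Raking a sample while preserving independence}\label{sec:rake}

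In this section $P$ is any distribution for a subject, including its unobserved variables. Let $h_1,\ldots,h_r$ be functions of the observed part $X$, with values in $[-1,1]$. Let $\lambda_1,\ldots,\lambda_r$ be positive weights summing to one, and let $\alpha\in(0,1)$. We want to move the means $\rho_j=Ph_j$ towards zero without knowing them. One \emph{pass} over $N$ subjects is defined as follows.
\begin{enumerate}
\item Give each subject an independent label $(J,\sigma)$. The index $J$ equals $j$ with probability $\lambda_j$. Given $J=j$, the sign $\sigma$ equals $\pm1$ with probability $(1\pm h_j(X))/2$.
\item Draw $\lfloor(1-\alpha)N\rfloor$ independent requests, each equal to $(j,\pm1)$ with probability $\lambda_j/2$.
\item Serve the requests in order. Each one takes the first unused subject with the requested label, or any unused subject if there is none.
\end{enumerate}
The output is the list of the served subjects. A further pass is applied to this list with new labels and new requests. We equip $\mathbb R^r$ with the norm $\|z\|_\lambda^2=\sum_j\lambda_jz_j^2$ and define the operator $M$ by $(Mz)_j=\sum_i\lambda_iP(h_jh_i)z_i$.

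\begin{proposition}\label{prop:rake}
\textup{(a)} Suppose that the $N$ subjects are i.i.d.\ from $P$ and that $\max_j|\rho_j|\leq\alpha/2$. The output of one pass is within total variation distance $2\sum_j\exp(-N\lambda_j\alpha^2/35)$ of an i.i.d.\ sample from the distribution whose density with respect to $P$ is
\begin{equation}\label{eq:u}
u=\sum_{j=1}^r\lambda_j\frac{1-\rho_jh_j}{1-\rho_j^2}\cdot
\end{equation}
\textup{(b)} Let $P^{(p)}$ be obtained by applying the map $P\mapsto uP$ $p$ times, and let $\rho^{(p)}_j=P^{(p)}h_j$. Set $\varepsilon=\|\rho\|_\lambda$ and assume that $8k\varepsilon\leq1$ and $4\varepsilon\leq\min_j\sqrt{\lambda_j}$. Then $\|\rho^{(p)}\|_\lambda\leq2\varepsilon$ for all $p\leq k$. Moreover, for an absolute constant $C$ and a vector $z$ with $\|z\|_\lambda\leq2k\varepsilon$, the density $U=dP^{(k)}/dP$ satisfies
\[
\Big\|U-1+\sum_j\lambda_jz_jh_j\Big\|_\infty\leq Ck^2\varepsilon^2,\qquad
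\big\|\rho^{(k)}-(\Id-M)^k\rho\big\|_\lambda\leq Ck^2\varepsilon^2 .
\]
\end{proposition}

Repeated passes thus carry out the Landweber iteration~\cite{Landweber} on the unknown distribution itself. No estimate of $\rho$ enters the procedure, which is why no dependence is created.

\section{Raked pseudo-observations for interval-censored data}

\subsection{Construction of the pseudo-observations}\label{sec:constr}

Let $\ell=\ell_n$ be any sequence of integers with $\ell\to\infty$ and $\ell\leq n^{\beta/100}$ for large $n$. A sequence with $\ell=n^{o(1)}$ is admissible for every $\beta$, so the constants in the assumptions need not be known. Set
\[
m=\lceil n/\ell\rceil,\qquad d=\Big\lceil\frac{\sqrt n}{\ell^2\log n}\Big\rceil,\qquad r=\lceil n^{1/8}\rceil,\qquad k=\ell^8,\qquad\alpha=n^{-1/4}.
\]
The first $m$ subjects form the \emph{pilot}, and $\tilde P$ is the empirical distribution of their intervals. Let $\cS$ be the space of continuous functions on $[a,\tau]$ that are linear on each of $d$ cells of equal length. We write $\bar v\in\cS$ for the interpolant of $v$ at the knots.

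\medskip\noindent\emph{Step 1: the formula.} Let $\tilde F$ maximise the concave log-likelihood $\tilde P\log\Delta F'$ over $F'\in\cS$, without monotonicity constraint. Set $\tilde Av=\Delta v/\Delta\tilde F$ and $\tilde I(v,y)=\tilde P(\tilde Av\,\tilde Ay)$. Let $\tilde w\in\cS$ solve $\tilde I(\tilde w,v)=\dot\theta(v)$ for all $v\in\cS$, and put
\[
\tilde\varphi(X)=\theta(\tilde F)+\tilde A\tilde w(X).
\]
As $\tilde I$ is minus the Hessian, this is the formula of~\cite[Proposition 2]{Bouaziz} for the model $\cS$.

\medskip\noindent\emph{Step 2: the directions.} For a continuous function $v$, regress the product $\tilde A\tilde w\,\tilde A\bar v$ on a constant and on the scores $\{\tilde Ay:y\in\cS\}$, by least squares in the pilot. The scores have mean zero in the pilot, so the residual function is
\[
\tilde s_v=\tilde A\tilde w\,\tilde A\bar v-\dot\theta(\bar v)-\tilde A\tilde g_v\quad\text{for some }\tilde g_v\in\cS .
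\]
Let $e_j(t)=\cos((j-1)\pi(t-a)/(\tau-a))$. For $j\leq r$, let $h_j$ be $\tilde s_{e_j}/\ell$ truncated to $[-1,1]$, and take $\lambda_j$ proportional to $j^{-2}$.

\medskip\noindent\emph{Step 3: the selection.} Apply $k$ passes of Section~\ref{sec:rake} to the other $n-m$ subjects. This leaves a deterministic number $N$ of distinct subjects, which we index by $(1),\ldots,(N)$.

\medskip\noindent\emph{Step 4: the output.} With $\xi_1,\ldots,\xi_N$ independent standard Gaussian variables, return
\[
Y_{(i)}=\tilde\varphi(X_{(i)})+\xi_i/\sqrt\ell,\qquad i=1,\ldots,N .
\]
Any quantity that is not well defined is set to zero, an event whose probability tends to zero. The procedure never uses the covariates and involves no leave-one-out estimator. It needs one concave maximisation, $r+1$ linear systems with the same Hessian, and $k$ passes over the data.

\subsection{Theoretical validation of the raked pseudo-observations}\label{sec:valid}

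From now on, $C$ denotes constants that depend only on $a,\tau,c,\beta$. All the $\OP$ terms are uniform over the distributions that satisfy the assumptions, and hence over all covariates. The following proposition is our main result.

\begin{proposition}\label{prop:main}
Under Assumptions (i)--(iii), $N\geq(1-2/\ell)n$ for large $n$. There is a Markov kernel $\tilde Q(\cdot\mid t)$, depending only on the pilot, $F$ and $\gamma$, with the following properties.
\begin{itemize}
\item[(a)] For every $t$, the distribution $\tilde Q(\cdot\mid t)$ has mean $\kappa(t)$. It is the distribution of a variable bounded by $C$ plus an independent $\mathcal N(0,1/\ell)$ variable.
\item[(b)] Let $Q^\circ$ be the distribution of $(T,Z,Y^\circ)$, where $(T,Z)$ has its true distribution and $Y^\circ$ has conditional distribution $\tilde Q(\cdot\mid T)$ given $(T,Z)$. Then
\[
d_{\mathrm{TV}}\Big(\mathrm{Law}\big((T_{(i)},Z_{(i)},Y_{(i)})_{i\leq N}\mid\text{pilot}\big),\ (Q^\circ)^{\otimes N}\Big)=\OP(\ell^{-1/2}).
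\]
\item[(c)] We have $N^{-1}\sum_i(Y_{(i)}-\varphi(X_{(i)}))^2=\OP(1/\ell)$. Moreover, $Y^\circ$ can be constructed jointly with a subject $(T,Z,X)$ so that $\E[(Y^\circ-\varphi(X))^2\mid\text{pilot}]=\OP(1/\ell)$.
\end{itemize}
\end{proposition}

Taking $\ell$ to be a small power of $n$ makes both the discarded fraction and the distance in (b) polynomially small. The practical meaning of the result is the following.

\begin{corollary}\label{cor}
Assume (i)--(iii). Let $\mathcal Q$ be the set of distributions of $(Z,Y)$ under which $Z$ has its true distribution, $\E(Y\mid Z)=\E(\kappa(T)\mid Z)$, and $\E[e^{t(Y-\E(Y\mid Z))}\mid Z]\leq e^{Ct^2}$ for all real $t$, with $C$ a large enough constant. There is a sequence $\delta_n\to0$, depending only on $a,\tau,c,\beta$ and $(\ell_n)$, such that for every measurable set $\mathcal E$,
\[
\mathbb P\big((Z_{(i)},Y_{(i)})_{i\leq N}\in\mathcal E\big)\geq\inf_{Q\in\mathcal Q}Q^{\otimes N}(\mathcal E)-\delta_n .
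\]
\end{corollary}

The set $\mathcal E$ may state that a lasso or a neural network is within a given distance of the conditional RMST, that cross-validation satisfies an oracle inequality, or that a confidence region covers its target. No stability, smoothness or complexity condition is placed on the algorithm. Some guarantees need more than membership of $\mathcal Q$, for instance a nondegenerate variance for sandwich intervals. It is then enough to check them for the i.i.d.\ samples of part (b), which approach the oracle sample by part (c).

By part (c), the empirical variance of the $Y_{(i)}$ converges in probability to $\mathrm{Var}\,\varphi(X)$. The next result shows that this limit cannot be improved without using the covariates. Its hypothesis is satisfied by our procedure, by the uniformity in Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:opt}
Assume (i)--(iii). Consider a randomised procedure that uses only $X_1,\ldots,X_n$ and returns $N=(1+o(1))n$ numbers. Suppose that for every $v\in C^2[a,\tau]$, when $F$ is replaced by $F+v/\sqrt n$ on $[a,\tau]$, the output is within $o(1)$ in total variation of a mixture of i.i.d.\ samples with mean $\theta(F+v/\sqrt n)$ and uniformly bounded fourth moments. If, under $F$, the empirical variance of the output converges in probability to a constant $\varsigma^2$, then $\varsigma^2\geq\mathrm{Var}\,\varphi(X)$.
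\end{proposition}

\subsection{Comments on the raking step}\label{sec:comments}

Without Step 3 we would obtain split pseudo-observations, in the spirit of~\cite{CPB}. Let $\chi$ and $v$ be as in~\eqref{eq:dual}, and let $s_v$ be the population version of $\tilde s_v$, defined in~\eqref{eq:sv} below. Lemma~\ref{lem:pilot} gives
\[
\E\big[\chi(T)\{\tilde\varphi(X)-\kappa(T)\}\mid\text{pilot}\big]=-\tilde Ps_v+\OP\big(1/(\ell\sqrt n)\big).
\]
The leading term is an average of $m$ bounded centred variables, and it does not vanish in general. For current status data, $w=-qF(1-F)/\nu$, and $\E(s_v\mid V_1)$ converges in mean square to $\int qv-(qv/\nu)(V_1)$. Unless $qv$ is proportional to $\nu$, the bias is therefore of exact order $m^{-1/2}$, which is $\sqrt\ell$ times the sampling error of the output.

Step 3 removes this term, because the bias in the direction $v$ is approximately the mean of $\tilde s_v$ in the selected population. It leaves the distribution of $(T,Z)$ almost unchanged, because $\tilde s_v$ is almost orthogonal to all the scores. The small Gaussian noise of Step 4 only serves to turn a small bias into a small total variation distance.

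\subsection{Other observation schemes}\label{sec:finite}

Suppose now that $T$ takes its values in a known finite set $\mathcal T$, each with positive probability. We observe a set $X\ni T$ from a known family $\mathcal X$ of nonempty subsets of $\mathcal T$, and~\eqref{eq:car} holds with unknown numbers $\gamma(x)>0$. This is coarsening at random~\cite{GLR}. Let $\kappa$ be a linear combination of the indicators of the sets of $\mathcal X$. By~\eqref{eq:car}, this condition is necessary for a function of $X$ to have conditional mean $\kappa(T)$.

The construction is modified as follows. For a signed measure $v$ on $\mathcal T$, put $\Delta v(x)=v(x)$, and identify two measures that agree on $\mathcal X$. Let $\cS$ be the space of signed measures of total mass zero, and let $\theta$ and $\dot\theta$ both denote integration of $\kappa$. The estimator $\tilde F$ maximises the likelihood over signed measures of total mass one. We take $\bar v=v$, $r=\dim\cS$, and any basis $e_1,\ldots,e_r$ of $\cS$.

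\begin{proposition}\label{prop:finite}
In this setting, let $F$ and $\gamma$ be fixed, $\ell\to\infty$ and $\ell\leq n^{1/200}$. Then the conclusions of Proposition~\ref{prop:main} and Corollary~\ref{cor} hold, with constants that depend on $F$, $\gamma$, $\kappa$ and the basis.
\end{proposition}

As an example, let $T$ be the sequence of states of a multi-state process at finitely many scheduled visits. Suppose that the set of attended visits is independent of the process and of the covariates. The proposition applies to the indicator of any state at any visit that is attended with positive probability. No Markov assumption is needed.

\section{Conclusion}

Under Assumptions (i)--(iii), regression of a restricted survival time on arbitrary covariates reduces, in total variation, to regression with i.i.d.\ uncensored responses. A vanishing fraction of the subjects is lost, and the responses are close in mean square to the oracle pseudo-observations. The censoring can thus be dealt with once, before the algorithm is chosen.

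The result has several limits. It does not cover visits that depend on the covariates, visits that can be arbitrarily close, or the survival probability at a single point of the window. Since we assume $F(a)>0$, it covers the RMST from time zero only when some events have already occurred at baseline. For right-censored data, ordinary pseudo-observations give regression estimators whose variance can be smaller than the sandwich limit~\cite{Overgaard}, and any gain of this kind is given up here. Finally, the exponents in Section~\ref{sec:constr} were chosen to keep the proofs short and would require extremely large samples. We have made no numerical study, and a practical choice of the tuning parameters remains to be found.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rake}}

(a) Extend the labelled subjects to an infinite i.i.d.\ sequence. The subjects with label $(j,\sigma)$, taken in order of appearance, are i.i.d.\ with density $(1+\sigma h_j)/(1+\sigma\rho_j)$ with respect to $P$. These $2r$ sequences are independent of each other and of the requests. If the requests are served from the infinite sequence, the served subjects are therefore i.i.d.\ with density
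\[
\sum_j\frac{\lambda_j}2\Big(\frac{1+h_j}{1+\rho_j}+\frac{1-h_j}{1-\rho_j}\Big)=u .
\]
The actual pass gives the same output unless, for some label, the demand exceeds the supply among the first $N$ subjects. For the label $(j,\sigma)$, demand and supply are independent binomial variables. The mean supply exceeds the mean demand by at least $N\lambda_j\alpha/4$, and the two variances add up to at most $N\lambda_j$. By Bernstein's inequality, the probability of a shortage is at most $\exp(-N\lambda_j\alpha^2/35)$. A union bound concludes.

(b) Let $u_p$ and $M_p$ be defined as $u$ and $M$, with $P^{(p)}$ in place of $P$. The operator $M_p$ is self-adjoint for $\|\cdot\|_\lambda$. Its spectrum lies in $[0,1]$, because its quadratic form is $P^{(p)}(\sum_j\lambda_jz_jh_j)^2\leq\|z\|^2_\lambda$. Suppose that $\|\rho^{(p)}\|_\lambda\leq2\varepsilon$. Then $\max_j|\rho_j^{(p)}|\leq1/2$, and~\eqref{eq:u} gives
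\[
u_p=1-\sum_j\lambda_j\rho_j^{(p)}h_j+R_p,\qquad0\leq R_p\leq2\|\rho^{(p)}\|_\lambda^2\leq8\varepsilon^2 .
\]
Integrating against each $h_j$ under $P^{(p)}$, we obtain
\begin{equation}\label{eq:rec}
\|\rho^{(p+1)}-(\Id-M_p)\rho^{(p)}\|_\lambda\leq8\varepsilon^2 .
\end{equation}
By induction, $\|\rho^{(p)}\|_\lambda\leq\varepsilon+8p\varepsilon^2\leq2\varepsilon$ for $p\leq k$, and so $|u_p-1|\leq3\varepsilon$. Expanding the product $U=\prod_{p<k}u_p$ gives the first bound, with $z=\sum_{p<k}\rho^{(p)}$. Similarly $\|M_p-M\|\leq\|dP^{(p)}/dP-1\|_\infty\leq Ck\varepsilon$. Hence~\eqref{eq:rec} holds with $M$ in place of $M_p$ and $Ck\varepsilon^2$ on the right. Since $\Id-M$ is a contraction, summing over $p$ gives the second bound.

\subsection{Notations and deterministic bounds}

We write $\|\cdot\|$ for the norm of $L^2[a,\tau]$, $\|\cdot\|_{H^1}$ for the first-order Sobolev norm on $[a,\tau]$, and $\|\cdot\|_P$ for the norm of $L^2(P)$. Suprema over intervals are $\gamma$-essential suprema. Set
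\[
\eta=(\ell\sqrt n)^{-1/2}.
\]
The choices of Section~\ref{sec:constr} give, for large $n$,
\begin{equation}\label{eq:rates}
\frac{d\log d}m\leq C\eta^2,\qquad\sqrt d\,\eta\to0,\qquad d^{-1-\beta}\leq\eta^2,\qquad d^{-1}\leq\eta,\qquad d^{-2\beta}\leq\frac1\ell\cdot
\end{equation}
Let $w_d\in\cS$ solve $I(w_d,y)=\dot\theta(y)$ for all $y\in\cS$. For a continuous $v$, let $g_v\in\cS$ solve $I(g_v,y)=P(Aw_d\,A\bar v\,Ay)$ for all $y\in\cS$, and put
\begin{equation}\label{eq:sv}
s_v=Aw_d\,A\bar v-\dot\theta(\bar v)-Ag_v .
\end{equation}
These solutions exist and are unique by part (a) of the next lemma, which also shows that
\begin{equation}\label{eq:orth}
Ps_v=0,\qquad P(s_vAy)=0\quad\text{for all }y\in\cS .
\end{equation}

\begin{lemma}\label{lem:det}
Under Assumptions (i)--(iii), the following properties hold.
\begin{itemize}
\item[(a)] $\Delta F\geq c^2$. For $v\in L^2[a,\tau]$, $P(Av)=0$ and $\|v\|^2/C\leq I(v,v)\leq C\|v\|^2$.
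\item[(b)] $\|y\|_\infty\leq C\sqrt d\,\|y\|$ for $y\in\cS$, and $\|F-\bar F\|_\infty\leq Cd^{-1-\beta}$. For $v\in H^1$, $\|\bar v\|_\infty\leq\|v\|_\infty\leq C\|v\|_{H^1}$ and $\|v-\bar v\|\leq C\|v\|_{H^1}/d$.
\item[(c)] $\|w_d\|_\infty\leq C$ and $\|g_v\|_\infty+\|s_v\|_\infty\leq C\|v\|_\infty$.
\item[(d)] $\|w\|_\infty\leq C$ and $\|w-w_d\|\leq Cd^{-\beta}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The bound on $\Delta F$ follows from (i) and (iii). The increments of $v$ along the visits of a subject add up to zero, so $P(Av)=\int\Delta v\,d\gamma=0$. By (i) we have $K\leq C$, and each $v(V_i)$ is a sum of at most $K$ increments. Hence
\[
\int v^2\nu=\E\sum_{i=1}^Kv(V_i)^2\leq C\int(\Delta v)^2d\gamma\leq C\int v^2\nu .
\]
We conclude from $c\leq\nu\leq C$ and $c^2\leq\Delta F\leq1$. In particular, $w$ exists and is unique by the Riesz representation theorem.

(b) These are the usual bounds for linear splines on a uniform grid.

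(c) Let $H(t,t')=\{\gamma_0(t,t')+\gamma_0(t',t)\}/\max(|F(t)-F(t')|,c^2)$, and let $H$ also denote the integral operator with this kernel. Then
\[
I(v,y)=\int Dvy-\int(Hv)y,\qquad D(t)=\frac{\gamma_-(t)}{F(t)}+\frac{\gamma_+(t)}{1-F(t)}+\int H(t,t')\,dt' .
\]
The kernel $H$ is bounded and $c\leq\nu\leq D\leq C$. Suppose that $g\in\cS$ satisfies $I(g,y)=\int\psi y$ for all $y\in\cS$, with $|\psi|\leq1$. By (a), $\|g\|\leq C$. Thus $\int Dgy=\int(\psi+Hg)y$, where $\psi+Hg$ is bounded by $C$.

Write this system in the basis of hat functions and multiply it by $d$. The right-hand side has entries bounded by $C$. The matrix $\Gamma$ is symmetric and tridiagonal, with eigenvalues in $[1/C,C]$. We use the decay argument for inverses of band matrices (see~\cite{DMS}). The matrix $(\Id-\Gamma/C)^p$ has at most $2p+1$ nonzero entries per row and spectral norm at most $(1-C^{-2})^p$. Its absolute row sums are therefore at most $\sqrt{2p+1}\,(1-C^{-2})^p$. Summing the Neumann series shows that $\Gamma^{-1}$ has bounded absolute row sums, so $\|g\|_\infty\leq C$.

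This applies to $w_d$, with $\psi=-q$. It then applies to $g_v$: by (ii), $P(Aw_dA\bar vAy)=\int Aw_dA\bar v\,\Delta y\,d\gamma$ is of the form $\int\psi y$ with $|\psi|\leq C\|v\|_\infty$. The bound on $s_v$ follows.

(d) We have $Dw=-q+Hw$ and $\|w\|\leq C$, so $w$ is bounded. Up to a change of constant, regular functions are stable under sums and products. They include the Lipschitz functions, since $\beta\leq1/2$, and the reciprocals of regular functions that are bounded below. So $H$ is regular, and $D$ and $Hw$ are regular by the Cauchy--Schwarz inequality. Hence $w$ is regular. Jackson's inequality for splines~\cite[Chapter 7]{DL} bounds the $L^2$ distance from $w$ to $\cS$ by $C\sup_{|h|\leq(\tau-a)/d}\|w(\cdot+h)-w\|_{L^2}\leq Cd^{-\beta}$. Finally, $w_d$ is the projection of $w$ on $\cS$ for the inner product $I$, whose norm is equivalent to $\|\cdot\|$.
\end{proof}

\subsection{Expansion of the quantities computed on the pilot}

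Integrals with respect to $P$ are taken with the pilot held fixed. Define the bias functional
\[
B(v)=P(\tilde A\tilde w\,Av)-\dot\theta(v).
\]
The proof below uses standard techniques for series estimators (see for instance~\cite{Newey}).

\begin{lemma}\label{lem:pilot}
Assume (i)--(iii). With probability tending to one, $\tilde F$, $\tilde w$ and all the $\tilde g_v$ are uniquely defined, $\|\tilde\varphi\|_\infty+\|\tilde A\tilde w\|_\infty\leq C$, and $\|\tilde s_v\|_\infty\leq C\|v\|_\infty$ for all continuous $v$. Moreover, uniformly in $v$,
\begin{align}
|\theta(\tilde F)-\theta(F)|+\|\tilde A\tilde w-Aw_d\|_P&=\OP(\eta),\qquad\|\tilde s_v-s_v\|_P=\OP(\eta)\|v\|_\infty,\label{eq:L1}\\
P\tilde\varphi-\theta(F)&=\OP(\eta^2),\label{eq:L2}\\
P\tilde s_v&=-\tilde Ps_v+\OP(\eta^2)\|v\|_\infty,\label{eq:L3}\\
B(v)&=P\tilde s_v+\OP(\eta^2)\|v\|_{H^1}.\label{eq:L4}
\end{align}
\end{lemma}

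\begin{proof}
Since $s_v$ and $\tilde s_v$ only depend on $\bar v$, we take $v\in\cS$ until the last paragraph.

\emph{Empirical bounds.} Uniformly over $v,y\in\cS$ with $\|v\|=\|y\|=1$,
\begin{equation}\label{eq:emp}
|(\tilde P-P)Ay|+|(\tilde P-P)(AvAy)|+|(\tilde P-P)(Aw_dAvAy)|=\OP(\eta).
\end{equation}
Indeed, in an orthonormal basis of $\cS$, the vector of scores has squared Euclidean norm at most $Cd$. The supremum of the first term thus has second moment at most $Cd/m$. Each of the other two suprema is the spectral norm of a centred average of $m$ i.i.d.\ symmetric matrices of size $d+1$. These matrices have norm at most $Cd$, and so does their expected square, by Lemma~\ref{lem:det}. The matrix Bernstein inequality~\cite[Theorem 6.1.1]{Tropp} bounds the expected norm of the average by $C\{(d\log d/m)^{1/2}+d\log d/m\}$, and~\eqref{eq:rates} gives~\eqref{eq:emp}. In particular, with probability tending to one, $\tilde P(Ay)^2$ lies between $\|y\|^2/C$ and $C\|y\|^2$ for all $y\in\cS$.

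\emph{The maximiser.} Fix $t>0$ and let $y\in\cS$ with $\|y\|=t\eta$. Then $\|y\|_\infty\to0$. Since $\log(1+x)\leq x-x^2/5$ for $|x|\leq1/2$, and $\|F-\bar F\|_\infty\leq C\eta^2$, we have
\[
\tilde P\log\frac{\Delta(\bar F+y)}{\Delta\bar F}\leq\tilde P\frac{\Delta y}{\Delta\bar F}-\frac15\tilde P\Big(\frac{\Delta y}{\Delta\bar F}\Big)^2\leq\OP(\eta)\|y\|-\|y\|^2/C ,
\]
where the $\OP$ term does not depend on $t$ or $y$. For large $t$, the right-hand side is negative on the whole sphere with probability close to one. By strict concavity, $\tilde F$ exists, is unique, and satisfies $\|\tilde F-\bar F\|=\OP(\eta)$. Put $G=A(\tilde F-F)$, so that $\tilde Ay=Ay/(1+G)$. We have
\begin{equation}\label{eq:G}
\|G\|_\infty=o_{\mathbb P}(1),\qquad PG^2+\tilde PG^2=\OP(\eta^2),\qquad\|G-A(\tilde F-\bar F)\|_\infty\leq C\eta^2 .
\end{equation}
For $y\in\cS$, the score equation reads $0=\tilde P\tilde Ay=\tilde PAy-\tilde P(Ay\,G)+\tilde P(Ay\,G^2/(1+G))$. By~\eqref{eq:emp} and~\eqref{eq:G}, this gives
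\begin{equation}\label{eq:score}
I(y,\tilde F-\bar F)=\tilde PAy+\OP(\eta^2)\|y\|_\infty .
\end{equation}

\emph{The linear systems.} With probability tending to one, $\tilde I(y,y)\geq\|y\|^2/C$ on $\cS$. For $y\in\cS$,
\[
\tilde I(\tilde w-w_d,y)=-(\tilde P-P)(Aw_dAy)-\tilde P\big[Aw_dAy\{(1+G)^{-2}-1\}\big]=\OP(\eta)\|y\|,
\]
by~\eqref{eq:emp}, the bound on $\|w_d\|_\infty$ and the Cauchy--Schwarz inequality. Hence $\|\tilde w-w_d\|=\OP(\eta)$ and $\|\tilde w-w_d\|_\infty=o_{\mathbb P}(1)$. Next,
\[
\tilde I(\tilde g_v-g_v,y)=\tilde P\big[(\tilde A\tilde w\,\tilde Av-\tilde Ag_v)\tilde Ay\big].
\]
Replacing $\tilde A$ by $A$ and $\tilde w$ by $w_d$ changes the right-hand side by at most
\[
C\|v\|_\infty\tilde P\big[(|G|+|A(\tilde w-w_d)|)\,|Ay|\big]=\OP(\eta)\|v\|_\infty\|y\| .
\]
The resulting integrand has mean zero under $P$, so its empirical mean obeys the same bound by~\eqref{eq:emp}. Thus $\|\tilde g_v-g_v\|=\OP(\eta)\|v\|_\infty$ and $\|\tilde g_v-g_v\|_\infty=o_{\mathbb P}(1)\|v\|_\infty$. The supremum bounds of the lemma and Equation~\eqref{eq:L1} follow.

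\emph{The mean.} As $P(A\tilde w)=0$, we have $P\tilde\varphi-\theta(F)=\dot\theta(\tilde F-F)-P(A\tilde w\,G)+\OP(\eta^2)$. Up to $\OP(\eta^2)$, the term $P(A\tilde w\,G)$ equals $I(w_d,\tilde F-\bar F)=\dot\theta(\tilde F-\bar F)$. This proves~\eqref{eq:L2}.

\emph{The bias on $\cS$.} In the next two displays, $\approx$ denotes equality up to $\OP(\eta^2)\|v\|_\infty$. Using $\dot\theta(v)=\tilde I(\tilde w,v)$ and expanding in $G$,
\begin{align*}
B(v)&=P\frac{A\tilde wAv}{1+G}-\tilde P\frac{A\tilde wAv}{(1+G)^2}\\
&\approx-(\tilde P-P)(A\tilde wAv)-P(A\tilde wAv\,G)+2\tilde P(A\tilde wAv\,G)\\
&\approx-(\tilde P-P)(Aw_dAv)+P\big(Aw_dAv\,A(\tilde F-\bar F)\big).
\end{align*}
To obtain the last line we first replaced $\tilde w$ by $w_d$, using~\eqref{eq:emp} in the first term and the Cauchy--Schwarz inequality in the other two. We then replaced $G$ by $A(\tilde F-\bar F)$, and $\tilde P$ by $P$ using the third bound in~\eqref{eq:emp}. The final term equals $I(g_v,\tilde F-\bar F)$, which is $\tilde PAg_v+\OP(\eta^2)\|v\|_\infty$ by~\eqref{eq:score}. Hence $B(v)\approx-\tilde Ps_v$. On the other hand, the identities $\tilde Ay=Ay-G\tilde Ay$ and $PG=P(A\tilde g_v)=0$ give
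\[
P\tilde s_v=B(v)-P(\tilde s_vG)\approx B(v)-P\big(s_vA(\tilde F-\bar F)\big)=B(v),
\]
where we used~\eqref{eq:L1}, \eqref{eq:G} and~\eqref{eq:orth}. This proves~\eqref{eq:L3}, and~\eqref{eq:L4} for $v\in\cS$ with $\|v\|_\infty$ in place of $\|v\|_{H^1}$.

\emph{The bias on $H^1$.} For $v\in H^1$, the definition of $w$ gives
\[
|B(v)-B(\bar v)|=\big|P[(\tilde A\tilde w-Aw)A(v-\bar v)]\big|=\OP(\eta+d^{-\beta})\|v\|_{H^1}/d .
\]
This is $\OP(\eta^2)\|v\|_{H^1}$ by~\eqref{eq:rates}, which completes the proof of~\eqref{eq:L4}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main} and Corollary~\ref{cor}}

Each pass discards at most $\alpha n+1$ subjects. Since $\ell\leq n^{1/200}$, we have $k(\alpha n+1)=o(n/\ell)$, which gives the bound on $N$. We now condition on the pilot and write $s_j=s_{e_j}$ and $\tilde s_j=\tilde s_{e_j}$.

\medskip\noindent\emph{The distribution of the selected subjects.} By Lemma~\ref{lem:pilot}, with probability tending to one there is no truncation, that is $h_j=\tilde s_j/\ell$ for all $j\leq r$. By~\eqref{eq:L3}, uniformly in $j$,
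\begin{equation}\label{eq:rho}
\ell\rho_j=-\tilde Ps_j+\OP(\eta^2),\qquad\text{where }\E(\tilde Ps_j)^2\leq C/m .
\end{equation}
Hence $\varepsilon=\|\rho\|_\lambda=\OP((n\ell)^{-1/2})$ and $k\varepsilon=\OP(n^{-0.46})$. Also $\min_j\lambda_j\geq n^{-1/4}/C$. So, with probability tending to one, Proposition~\ref{prop:rake}(b) applies and
\[
\max_{p\leq k}\max_j|\rho_j^{(p)}|\leq Cn^{1/8}\varepsilon\leq\alpha/2 .
\]
We apply Proposition~\ref{prop:rake}(a) to each pass and add the errors. Up to a total variation distance of at most $2kr\exp(-n^{1/4}/C)$, the selected triples $(T,Z,X)$ are i.i.d.\ with density $U(X)$ with respect to their original distribution.

We have $P(U-1)=0$ and $\|U-1\|_\infty=\OP(k\varepsilon)=\OP(\eta)$. For $y\in\cS$, Equations~\eqref{eq:orth} and~\eqref{eq:L1} give $|P(h_jAy)|=\OP(\eta)\|y\|$ uniformly in $j$. The expansion of $U$ in Proposition~\ref{prop:rake}(b) then yields
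\begin{equation}\label{eq:Uorth}
P[(U-1)Ay]=\OP(k\varepsilon\eta+k^2\varepsilon^2)\|y\|=\OP(\eta^2)\|y\|,\qquad y\in\cS .
\end{equation}

\medskip\noindent\emph{The moments after raking.} We show that
\begin{equation}\label{eq:moments}
\sum_{j\geq1}j^{-2}\{P(U\tilde s_j)\}^2=\OP(\eta^4).
\end{equation}
For $j>r$ we use $|P(U\tilde s_j)|\leq|\tilde Ps_j|+\OP(\eta^2+k\varepsilon)$. These terms contribute $\OP((m^{-1}+\eta^4+k^2\varepsilon^2)/r)$, which is $\OP(\eta^4)$ because $k^2\varepsilon^2/r=\OP(n^{-1.045})$ and $\eta^4\geq n^{-1.01}$.

The terms $j\leq r$ contribute at most $C\ell^2\|\rho^{(k)}\|_\lambda^2$. Let $M^*$ be defined as $M$, with $s_j/\ell$ in place of $h_j$, and let $\zeta=(\tilde Ps_j/\ell)_{j\leq r}$. The operator $M^*$ is deterministic, and its spectrum lies in $[0,1]$ for large $n$. By~\eqref{eq:L1}, $\|M-M^*\|=\OP(\eta/\ell^2)$, so $\|(\Id-M)^k-(\Id-M^*)^k\|=\OP(k\eta/\ell^2)$. Proposition~\ref{prop:rake}(b) and~\eqref{eq:rho} give
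\[
\ell\|\rho^{(k)}\|_\lambda\leq\ell\|(\Id-M^*)^k\zeta\|_\lambda+\OP(\eta^2+k\varepsilon\eta+\ell k^2\varepsilon^2),
\]
and the remainder is $\OP(\eta^2)$. The vector $\zeta$ is centred, with covariance operator $M^*/m$. If $\mu_1\geq\cdots\geq\mu_r$ are the eigenvalues of $M^*$, we thus have
\[
\E\|(\Id-M^*)^k\zeta\|^2_\lambda=\frac1m\sum_i\mu_i(1-\mu_i)^{2k}\leq\frac1m\Big(\frac{\ell^3}{2k}+\sum_{i>\ell^3}\mu_i\Big).
\]
In the orthonormal basis of normalised coordinate vectors, the $j$th diagonal entry of $M^*$ is $\lambda_jPs_j^2/\ell^2\leq C/(j\ell)^2$. The sum of the $\ell^3$ largest eigenvalues is at least the sum of the first $\ell^3$ diagonal entries. Hence $\sum_{i>\ell^3}\mu_i\leq C\ell^{-5}$. As $k=\ell^8$,
\[
\ell^2\,\E\|(\Id-M^*)^k\zeta\|^2_\lambda\leq\frac C{m\ell^3}\leq C\eta^4,
\]
which proves~\eqref{eq:moments}. Any $v\in H^1$ has a uniformly convergent expansion $v=\sum_jc_je_j$ with $\sum_jj^2c_j^2\leq C\|v\|^2_{H^1}$. The map $v\mapsto\tilde s_v$ is linear and continuous for the supremum norm. By the Cauchy--Schwarz inequality, uniformly in $v$,
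\begin{equation}\label{eq:Us}
P(U\tilde s_v)=\OP(\eta^2)\|v\|_{H^1}.
\end{equation}

\medskip\noindent\emph{The bias given the event time.} Define
\[
\omega(t)=\int U(x)\ind(t\in x)\gamma(dx),\qquad\pi(t)=\int U(x)\tilde\varphi(x)\ind(t\in x)\gamma(dx).
\]
We show that
\begin{equation}\label{eq:key}
\|\omega-1\|_{L^2(F)}+\|\pi-\kappa\|_{L^2(F)}=\OP(\eta^2).
\end{equation}
Let $\chi$ satisfy $\E\chi(T)^2\leq1$, and let $v$ be associated with $\chi-\E\chi(T)$ as in~\eqref{eq:dual}. Since $f$ is bounded, $\|v\|_{H^1}\leq C$. The following bounds are uniform in $\chi$. First, by~\eqref{eq:Uorth} and $\|v-\bar v\|\leq C\eta$,
\begin{equation}\label{eq:omega}
\E[\chi(T)(\omega(T)-1)]=P[(U-1)Av]=\OP(\eta^2).
\end{equation}
Second, by~\eqref{eq:dual},
\begin{align*}
\E[\chi(T)(\pi(T)-\kappa(T))]&=\E\chi(T)\,\{P(U\tilde\varphi)-\theta(F)\}+\theta(\tilde F)P[(U-1)Av]\\
&\quad+B(v)+P[(U-1)\tilde A\tilde w\,Av].
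\end{align*}
We have $P(U\tilde\varphi)=P\tilde\varphi+P[(U-1)Aw_d]+\OP(\eta^2)$ by~\eqref{eq:L1}. The first term is therefore $\OP(\eta^2)$ by~\eqref{eq:L2} and~\eqref{eq:Uorth}. The second is $\OP(\eta^2)$ by~\eqref{eq:omega}. For the last two, \eqref{eq:sv} and~\eqref{eq:L1} show that
\[
\big\|\tilde A\tilde w\,Av-\tilde s_v-\dot\theta(\bar v)-Ag_v\big\|_P=\OP(\eta).
\]
We multiply by $U-1$, integrate, and apply~\eqref{eq:Uorth} to $g_v$. This gives
\[
P[(U-1)\tilde A\tilde w\,Av]=P[(U-1)\tilde s_v]+\OP(\eta^2).
\]
By~\eqref{eq:L4}, the last two terms add up to $P(U\tilde s_v)+\OP(\eta^2)$, which is $\OP(\eta^2)$ by~\eqref{eq:Us}. Taking the supremum over $\chi$ proves~\eqref{eq:key}.

\medskip\noindent\emph{The ideal sample.} Consider the event, of probability tending to one, on which the supremum bounds of Lemma~\ref{lem:pilot} and the conditions of Proposition~\ref{prop:rake} hold, and $\|U-1\|_\infty\leq1/2$. Outside this event we set $\tilde Q(\cdot\mid t)=\mathcal N(\kappa(t),1/\ell)$. On this event, put $b=\pi/\omega-\kappa$. Then $|b|\leq C$, and $\|b\|_{L^2(F)}=\OP(\eta^2)$ by~\eqref{eq:key}. Let $\tilde Q(\cdot\mid t)$ be the distribution of
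\[
\tilde\varphi(X^\circ)-b(t)+\xi/\sqrt\ell,\qquad X^\circ\sim\frac{U(x)\ind(t\in x)\gamma(dx)}{\omega(t)},
\]
where $\xi$ is an independent standard Gaussian variable. Part (a) holds by construction.

By~\eqref{eq:car}, under the raked distribution the pair $(T,Z)$ has density $\omega(T)$ with respect to its true distribution. Given $(T,Z)$, the interval is distributed as $X^\circ$ with $t=T$. The raked and ideal distributions of one subject thus differ only by the factor $\omega(T)$ and by the shift $b(T)$ of a Gaussian variable. Their Kullback--Leibler divergence is at most
\[
\E[\omega(T)\log\omega(T)]+\frac\ell2\,\E[\omega(T)b(T)^2]\leq\|\omega-1\|_{L^2(F)}^2+\ell\|b\|_{L^2(F)}^2=\OP\Big(\frac1{n\ell}\Big).
\]
For $N\leq n$ independent subjects the divergence is $\OP(1/\ell)$, and Pinsker's inequality gives (b).

By~\eqref{eq:L1}, Lemma~\ref{lem:det}(d) and~\eqref{eq:rates}, $\|\tilde\varphi-\varphi\|_P^2=\OP(\eta^2+d^{-2\beta})=\OP(1/\ell)$. We bound the sum of $(\tilde\varphi-\varphi)^2$ over the selected subjects by the sum over all the subjects outside the pilot. Adding the Gaussian noise gives the first claim of (c). Given $(T,Z)$, the variables $X^\circ$ and $X$ can be coupled so that they differ with probability at most $C\|U-1\|_\infty=\OP(\eta)$. As $\tilde\varphi$ and $\varphi$ are bounded, the second claim follows.

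Finally, by (a) and Hoeffding's lemma, the distribution of $(Z,Y^\circ)$ belongs to $\mathcal Q$ for every value of the pilot. Corollary~\ref{cor} follows by averaging over the pilot, with $\delta_n$ the supremum over the model of the expected distance in (b). This distance is bounded by one and tends to zero in probability uniformly, so $\delta_n\to0$.

\subsection{Proof of Proposition~\ref{prop:opt}}

Under $F+v/\sqrt n$, the distribution of $X$ is $(1+Av/\sqrt n)P$ with $Av$ bounded. These alternatives are locally asymptotically normal and contiguous to $P$. The empirical variance of the output therefore converges to $\varsigma^2$ under each of them. Because the fourth moments are bounded, the variance of the i.i.d.\ component of the approximating mixture also converges to $\varsigma^2$ in probability. Let $\bar Y$ be the mean of the output. By Lyapunov's theorem, or Chebyshev's inequality if $\varsigma=0$,
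\[
\sqrt n\,\{\bar Y-\theta(F+v/\sqrt n)\}\to\mathcal N(0,\varsigma^2)
\]
in distribution for every $v\in C^2[a,\tau]$. Thus $\bar Y$ is a regular estimator. By the convolution theorem~\cite[Theorem 25.20]{vdV}, its asymptotic variance is at least $\sup_v\dot\theta(v)^2/I(v,v)$. As $C^2[a,\tau]$ is dense in $L^2[a,\tau]$, this supremum equals $I(w,w)=\mathrm{Var}\,\varphi(X)$.

\subsection{Proof of Proposition~\ref{prop:finite}}

Equation~\eqref{eq:car} implies that $\sum_{x\ni t}\gamma(x)=1$ for all $t$. Two signed measures that agree on $\mathcal X$ therefore have the same total mass. They also have the same integral of $\kappa$, so the construction is well defined. For $v\in\cS$ we have $P(Av)=\sum_x\gamma(x)v(x)=0$. The form $I$ is positive definite on $\cS$, since $P$ charges every set of $\mathcal X$. Equation~\eqref{eq:dual} holds with $v$ the measure of density $\chi$ with respect to $F$.

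The space $\cS$ has a fixed dimension, so we may let $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{H^1}$ all denote the same norm. We have $\bar F=F$, $\bar v=v$ and $w_d=w$. The bounds of Lemma~\ref{lem:det} then hold with all approximation errors equal to zero, and~\eqref{eq:emp} follows from Chebyshev's inequality. The proofs of Lemma~\ref{lem:pilot}, Proposition~\ref{prop:main} and Corollary~\ref{cor} use only these facts, and apply without change. The expansion of $v$ in the basis $(e_j)$ is now finite, and there are no terms $j>r$ in~\eqref{eq:moments}.

\end{document}
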